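# Local stabilities of an overloaded perceptron: the gap, its edge, and a transition at zero margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spherical perceptron with $N$ couplings and $\alpha N$ Gaussian patterns is considered in the region where a finite fraction of the patterns must violate the stability bound $\kappa$. We prove that all couplings minimizing the number of errors up to $o(N)$ share one limiting distribution of local stabilities, whose shape depends on the sign of $\kappa$. For $\kappa\ge0$ it has a gap below $\kappa$. At the lower edge of the gap the density vanishes linearly if $\kappa>0$, as Györgyi and Reimann predicted, but quadratically if $\kappa=0$. For $\kappa<0$ there is no gap. The delta peak at $\kappa$ holds exactly one pattern per coupling if $\kappa\le0$, and fewer if $\kappa>0$. The starting point is the recently proved Parisi formula at positive temperature.

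Keywords: *perceptron, storage capacity, local stabilities, replica symmetry breaking*

## I. INTRODUCTION

Cover [1] found that a model neuron with $N$ couplings can store $2N$ random patterns. Gardner [2] calculated the capacity when every pattern must have stability at least $\kappa$, and for $\kappa\ge0$ her result was proved by Shcherbina and Tirozzi [3]. Gardner and Derrida [4] asked how an overloaded neuron can make the fewest errors. This problem is nonconvex for every $\kappa$.

The way the neuron copes with overload is recorded in the distribution of its local stabilities. Replica symmetry predicts a delta peak at $\kappa$ and an empty interval below it, so that patterns are either stored or missed by a wide margin [5]. That solution is unstable [6], and so are its finite step refinements [7,8]. Györgyi and Reimann [9] proposed a solution with continuous replica symmetry breaking. They assumed that $\eta$, the inverse temperature times one minus the largest overlap, has a positive limit at zero temperature. This gives a gap of width $\sqrt{2\eta}$. They reported that the density vanishes linearly at its lower edge, both for $\kappa=0$ and for $\kappa=1$.

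Rigorous work beyond capacity has mainly concerned optimal values. Stojnic [10] obtained bounds. Montanari and Zhou [11] determined what a class of message passing algorithms achieves, and conjectured the ground state formula in the form used below. The free energy functional of Ref. [9] has now been shown to be exact at positive temperature for bounded continuous potentials [12]; see Ref. [13] for related proofs. Gap and force laws have been obtained for a quadratic penalty at the capacity threshold of $\kappa=-1$ [14]. These results do not decide whether $\eta$ is positive for the error counting potential, and hence whether the gap exists.

Here we settle this question for Gaussian patterns, throughout the region where the minimal error is extensive. The picture of Ref. [9] is correct for $\kappa>0$. In the classical storage problem, $\kappa=0$, the gap exists but the edge exponent is $2$. For $\kappa<0$ the functional has no maximizer with $\eta>0$, and the gap closes.

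The reason is a balance of forces. The patterns in the delta peak exert forces on the coupling vector. Pass to another near-optimal vector with overlap $1-s$, and weight the changes of their stabilities by these forces. The total change is proportional to $-\kappa s$. Patterns that rise above $\kappa$ contribute order $s^{3/2}$. Therefore a fraction of order $\kappa s+s^{3/2}$ must fall across the gap. This fixes the edge exponent for $\kappa\ge0$ and is impossible for $\kappa<0$. The main work is to prove that the gap opens at all, and to make this argument without assuming any scaling form for the order parameter.

Related phenomena are known from replica theory. The number of contacts equals $N$ on the capacity line for $\kappa\le0$ [15], and in the glassy phase of the linear cost function [16]. A linear pseudogap, together with an order parameter growing as $(1-q)^{-1/2}$, is the accepted description of the Sherrington–Kirkpatrick ground state [17].

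Section II defines the problem and states the results. Section III sets up the Parisi scheme, and Sec. IV derives the stationarity conditions and the force balance. The gap is established in Sec. V and its edge is studied in Sec. VI. Section VII treats negative $\kappa$.

## II. THE STORAGE PROBLEM AND ITS GROUND STATES

Let $\mathbf S^1,\dots,\mathbf S^M$, $M=\lfloor\alpha N\rfloor$, be independent standard Gaussian vectors in $\mathbb R^N$. The random outputs are absorbed in their signs. For $|\mathbf J|^2=N$ put

$$\Delta^\mu=N^{-1/2}\mathbf J\cdot\mathbf S^\mu,\qquad \mathcal H(\mathbf J)=\sum_\mu V(\Delta^\mu-\kappa),\qquad \rho_{\mathbf J}=\frac1M\sum_\mu\delta_{\Delta^\mu},\tag{2.1}$$

where $V(y)=1_{\{y<0\}}$. By Proposition 1 below, $\min\mathcal H/N$ converges in probability to a number $e=e(\alpha,\kappa)$. We say that the neuron is *beyond capacity* if $e>0$. This holds whenever $\alpha\,\mathbb E(\kappa-G)_+^2>1$, with $G$ standard Gaussian. For $\kappa\ge0$ that is the whole region above Gardner's capacity.

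Positive constants $c,C$ depend only on $\alpha$, an upper bound on $|\kappa|$, and a lower bound on $e$, unless stated otherwise.

**Theorem 1.** *Let $e>0$. There is a nonrandom probability measure $\rho$ such that $\rho_{\mathbf J}\to\rho$ weakly, in probability, for every pattern dependent choice of $\mathbf J$ with $(\mathcal H(\mathbf J)-\min\mathcal H)/N\to0$ in probability.*

*(a) If $\kappa\ge0$, the support of $\rho$ is $(-\infty,\kappa-g]\cup[\kappa,\infty)$ for some $g\ge c$. Apart from an atom at $\kappa$, $\rho$ has a bounded density, and for almost every $0<x<c$,*

$$c\,x(\kappa+x)\le\rho(\kappa-g-x)\le C\,x(\kappa+x).\tag{2.2}$$

*(b) If $\kappa<0$, the support of $\rho$ is $\mathbb R$, and $0<\rho((\kappa-x,\kappa))\le C\exp(-c/x^2)$ for all $x>0$.*

*(c) The weight $w=\rho(\{\kappa\})$ satisfies $\alpha w=1$ if $\kappa\le0$, and $0<\alpha w<1$ if $\kappa>0$.*

For fixed $\alpha>2$, Eq. (2.2) is uniform in $0\le\kappa\le1$, so it also describes the crossover between the two exponents. The gap constrains couplings far from the optimum as well.

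**Theorem 2.** *Let $e>0$ and $\kappa\ge0$. For every $\varepsilon>0$, with probability tending to one, all $\mathbf J$ satisfy*

$$\mathcal H(\mathbf J)-\min\mathcal H\ \ge\sum_{\mu:\ \kappa-g<\Delta^\mu<\kappa}\Big(1-\frac{\kappa-\Delta^\mu}{g}\Big)^2-\varepsilon N.\tag{2.3}$$

*In particular, replacing $V$ by the continuous ramp $\min\{1,y_-/r\}$ with $0<r\le g/2$ leaves the limiting minimum $e$ unchanged. If $e>0$ and $\kappa<0$, every such ramp with $r>0$ lowers it.*

## III. THE PARISI SCHEME AT ZERO TEMPERATURE

We write $s=1-q$ throughout. Let $\mathcal K$ be the set of functions

$$\chi(q)=\eta+\int_q^1\gamma(r)\,dr,$$

where $\eta>0$ and $\gamma\ge0$ is nondecreasing, right continuous and integrable on $[0,1)$. The function $\gamma$ is the scaled order parameter $\beta x(q)$ of Ref. [9]. We set $\gamma(0-)=0$, and note that $\gamma s\le\chi$.

For a bounded potential $W$ put $W_\eta(y)=\inf_z\{W(z)+(y-z)^2/2\eta\}$, and let $f$ solve

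$$f_q+\tfrac12f_{yy}=\tfrac12\gamma f_y^2,\qquad f(1,y)=W_\eta(y).\tag{3.1}$$

The ground state functional is

$$\mathcal P_W(\chi)=\alpha f(0,-\kappa)-\frac12\int_0^1\frac{dq}{\chi(q)}.\tag{3.2}$$

We use the standard theory of Eq. (3.1) [11,18,19]. For $q<1$ the solution is smooth in $y$, with derivatives bounded locally uniformly in $q$. It is continuous in $\gamma\in L^1$, nonincreasing in $\gamma$, and nondecreasing in the terminal datum. With $B$ a Brownian motion and $\nu$ an adapted control,

$$f(q,y)=\inf_\nu\mathbb E\Big[W_\eta\Big(y+B_1-B_q+\int_q^1\gamma\nu\Big)+\frac12\int_q^1\gamma\nu^2\Big].\tag{3.3}$$

The optimal control is the *force* $F=-f_y$, evaluated along

$$dY=\gamma F(q,Y)\,dq+dB,\qquad Y_0=-\kappa.$$

The process $F(q,Y_q)$ is a bounded martingale. Inside expectations, functions of $(q,y)$ are evaluated at $(q,Y_q)$.

Shifting $y$ by $\pm h$ and the control by $\mp h/\chi(q)$ in (3.3) gives the first of the following bounds, and the second follows from it:

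$$u:=\chi f_{yy}\le1,\qquad \tfrac12\chi F^2\le f(q,y)-f(q,y+\chi F)\le\sup W-\inf W.\tag{3.4}$$

Our only input from spin glass theory is the main theorem of Ref. [12]. For bounded continuous $W$, the free energy per coupling of $\sum_\mu W(\Delta^\mu-\kappa)$, at inverse temperature $\beta$ and with the uniform probability on the sphere, converges in probability to

$$\sup_{0\le\gamma\le\beta}\Big\{\alpha f(0,-\kappa)-\frac12\int_0^1\Big(\frac1\chi-\frac1{\beta s}\Big)dq\Big\}.\tag{3.5}$$

Here $\gamma$ is nondecreasing, $\eta=0$, and $f$ is given by (3.3) with $W_0=W$. The passage to zero temperature is routine, in the manner of Ref. [18].

**Proposition 1.** *If $W$ or $W-V$ is bounded and Lipschitz, then $N^{-1}\min_{\mathbf J}\sum_\mu W(\Delta^\mu-\kappa)$ converges in probability to $e(W):=\sup_{\mathcal K}\mathcal P_W$.*

*Proof.* First let $W$ be Lipschitz. The pattern matrix has norm $O(\sqrt N)$ with high probability. Integrating over a cap around a minimizer shows that the minimum per coupling and the free energy differ by $O(\beta^{-1}\log\beta)$.

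Given $\chi\in\mathcal K$ with bounded $\gamma$, replace $\gamma$ by $\beta$ on $[1-\eta/\beta,1]$. By Laplace's method the expression in (3.5) tends to $\mathcal P_W(\chi)$. Truncation covers unbounded $\gamma$.

Conversely, let $\chi$ be admissible in (3.5) and let $h>0$. Then $\chi+h\in\mathcal K$ and $W\le W_h+O(h)$. Since $\chi\le\beta s$,

$$\frac1\chi-\frac1{\beta s}\ge\frac1{\chi+h}-\frac1{\beta s+h}.$$

So (3.5) is at most $e(W)+O(h)+\beta^{-1}\log(1+\beta/h)$.

If $W-V$ is Lipschitz, there is a Lipschitz $W^h$ with $W_h\le W\le W^h\le W(\cdot-h)+O(h)$. On one side, $(W_h)_\eta=W_{\eta+h}\to W_\eta$ uniformly. On the other, near-maximizers of (3.2) have $1/\chi(0)\le\int1/\chi=O(1)$. By (3.4), the shift by $h$ then changes $f(0,-\kappa)$ by $O(h)$. Let $h\to0$. ∎

Thus $e=e(V)$. Taking $\gamma=0$ and $\eta$ large gives the sufficient condition for $e>0$ quoted in Sec. II. Along with Theorem 1 we shall prove the following.

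**Theorem 3.** *Let $e>0$. The supremum of $\mathcal P_V$ over $\mathcal K$ is attained if and only if $\kappa\ge0$. In that case every maximizer has $\sqrt{2\eta}=g$, and $c\le\gamma(q)\sqrt{1-q}\le C$ for $1-q\le c$.*

From now on $W=V$ unless stated otherwise. Put $\ell=\sqrt{2\chi}$ and $g=\ell(1)$. Then

$$V_\eta(y)=\min\{1,y_-^2/g^2\},\qquad 0\le f\le1,\qquad 0\le F\le2/\ell .$$

Let $P(q,y)$ be the density of $Y_q$ and $\varphi_q$ that of $B_q-\kappa$. By Itô's formula, the Girsanov weight of $Y$ is $\exp(-\int\gamma\,df)$. Integrating by parts, with $X$ a Brownian bridge from $-\kappa$ to $y$,

$$P=Re^{-\gamma f},\qquad R(q,y)=\varphi_q(y)\,\mathbb E\exp\int_{[0,q]}f(r,X_r)\,d\gamma(r).\tag{3.6}$$

This formula holds for any $W$. For $W=V$ it gives $R\ge\varphi_q$, and differentiation shows that $z=-\partial_y\log R$ satisfies

$$0\le z-\frac{y+\kappa}q\le\frac{2\gamma}\ell.\tag{3.7}$$

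Freezing $\gamma$ at $\gamma(q)$ on $[q,1]$ increases $f$ and makes $e^{-\gamma f}$ solve the backward heat equation. So, with $\Phi$ the distribution function of $G$,

$$e^{-\gamma f(q,y)}\ge\Phi(y/\sqrt s).\tag{3.8}$$

If $Y'>Y$ are two solutions driven by the same noise, then $F_y\ge-1/\chi$ implies that

$$(Y'_q-Y_q)/\chi(q)\ \text{ is nondecreasing.}\tag{3.9}$$

By (3.6), $P(\frac12,\cdot)\le e^{2\chi(0)}$. Hence

$$\|P(q,\cdot)\|_\infty\le\chi(0)e^{2\chi(0)}/\chi(q),\qquad \tfrac12\le q\le1.\tag{3.10}$$

In particular $Y_1\ne-g$ almost surely, so the force converges to $F_1=F(1,Y_1)$.

Define $Z(q,y)=y+\chi F$. Along $Y$ this is a martingale, with $dZ=(1-u)\,dB$. Its final value is

$$Z_1=Y_1\,1_{\{Y_1\notin(-g,0)\}},\qquad\text{so that } F_1Z_1=0.\tag{3.11}$$

It will represent $\Delta-\kappa$. We write $Z=Z^+-Z^-$, where $Z^\pm(q,y)=\mathbb E[(Z_1)_\pm\mid Y_q=y]$.

Finally, let $f^c$ solve (3.1) with the convex terminal datum $y_-^2/g^2$. It satisfies $0\le f^c_{yy}\le1/\chi$. Put

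$$F^c=-f^c_y,\quad Z^c=y+\chi F^c,\quad D=F^c-F,\quad \delta=\frac12\int_q^1\frac1\chi,\quad \sigma^2=\chi(q)^2\int_q^1\frac1{\chi^2}.$$

**Lemma 1.** *For every $\chi\in\mathcal K$,*

$$0\le f^c-y_-^2/\ell^2\le\delta,\qquad|\ell F^c-2y_-/\ell|\le2\sqrt\delta,\tag{3.12}$$

$$0\le\min\{1,f^c\}-f\le\gamma^{-1}\log\big(1+e^{-\gamma|1-f^c|}\big),\tag{3.13}$$

$$D\ge0,\qquad Z^+\le Z^c,\qquad Z^-\le\chi D,\tag{3.14}$$

$$Z^c(q,0)\le\sigma,\qquad\mathbb E[FZ^+]\le C\|P(q,\cdot)\|_\infty\,\sigma^3/\chi.\tag{3.15}$$

*Proof.* Substitution in (3.1) shows that $y_-^2/2\chi$ and $y_-^2/2\chi+\delta$ are a subsolution and a supersolution. The gradient bound in (3.12) follows from difference quotients of the convex function $f^c$ with step $\ell\sqrt\delta$.

Suppose a terminal datum is the minimum of two data with solutions $f_1,f_2$. Then its solution satisfies $f\le\min\{f_1,f_2\}$ and

$$e^{-\gamma f}\le e^{-\gamma f_1}+e^{-\gamma f_2}.\tag{3.16}$$

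For step functions $\gamma$ this follows by backward induction. On a plateau all three terms solve the heat equation. At a jump $\gamma$ decreases, which increases $(e^{-\gamma f_1}+e^{-\gamma f_2})^{1/\gamma}$. General $\gamma$ follow by approximation. The choice $f_1=1$, $f_2=f^c$ gives (3.13).

The difference $f^c-f$ solves a linear diffusion equation with nonincreasing terminal datum, so $D\ge0$. The process $Y^c$ with drift $\gamma F^c$ therefore stays above $Y$. Since $Z^c=\mathbb E[(Y^c_1)_+\mid Y^c_q=y]$, we get (3.14).

Let $\psi=\mathbb E(y+\sigma G)_-$, $\bar F=\psi/\chi$ and $x=y/\sigma$. As $(\sigma^2)'=-1-2\gamma\sigma^2/\chi$,

$$\bar F_q+\tfrac12\bar F_{yy}+\gamma\bar F\bar F_y=\frac{\gamma\sigma}{\chi^2}\Big[\big(\Phi'(x)-x\Phi(-x)\big)\Phi(x)-\Phi'(x)\Big]\le0.$$

For $x\ge0$ the sign is evident, and for $x<0$ it follows from $|x|\Phi(x)\le\Phi'(x)$. The function $F^c$ solves the corresponding equation with the same terminal datum. Thus $\chi F^c\le\mathbb E(y+\sigma G)_-$ and $Z^c\le\mathbb E(y+\sigma G)_+$. Integrating their product gives (3.15). ∎

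## IV. STATIONARITY CONDITIONS, FORCE BALANCE, AND EXPECTATION VALUES

Assume $e>0$ and write $\mathcal P=\mathcal P_V$. Since we do not yet know that $\eta$ stays positive, we first maximize over $\mathcal K_n=\{\chi\in\mathcal K:\eta\ge1/n\}$.

**Lemma 2.** *Suppose $\chi_j\to\chi\in\mathcal K$ pointwise on $[0,1)$ and $\sup_j\int\chi_j^{-2}<\infty$. Then $\limsup\mathcal P(\chi_j)\le\mathcal P(\chi)$. If $\sup_{\mathcal K_n}\mathcal P>0$, this supremum is attained.*

*Proof.* By (3.12), $f_j(q,\cdot)\le V_{\chi_j(q)}+O(\sqrt s)$. Also $f(q,\cdot)-V_{\chi(q)}\to0$ uniformly as $q\to1$. Concavity gives $\gamma_j\to\gamma$ in $L^1[0,q]$. Hence $\limsup f_j(0,-\kappa)\le f(0,-\kappa)$, and Fatou's lemma handles $\int1/\chi$.

Again by (3.12),

$$\mathcal P(\chi)\le\frac{\alpha\kappa^2}{2\chi(0)}+\frac\alpha2\int_0^1\frac1\chi.\tag{4.1}$$

On $\mathcal K_n$ we have $\chi\ge\max\{1/n,\chi(0)s\}$, so the right side tends to zero as $\chi(0)\to\infty$. A maximizing sequence is therefore bounded, and a subsequence converges on $[0,1)$. ∎

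Call $\chi$ *optimal* if it maximizes $\mathcal P$ over some $\mathcal K_n$ and $\mathcal P(\chi)\ge e/2$. For such $\chi$ put $F_0=F(0,-\kappa)>0$ and

$$\Gamma(q)=\alpha\,\mathbb EF^2-\int_0^q\chi^{-2},\qquad U(q)=\int_q^1\Gamma,\qquad p(q)=\mathbb E[FZ^-].$$

By Itô's formula, $\Gamma'=(\alpha\mathbb Eu^2-1)/\chi^2$. The quantity $p$ measures the patterns that carry a force in one replica and are lost in another at overlap $q$. Points of $\operatorname{supp}d\gamma\subset[0,1)$ will be called *support points*.

**Lemma 3.** *Let $\chi$ be optimal. Then $U\ge0$ and $\Gamma(1)\ge0$, with $\Gamma(1)=0$ if $\chi$ maximizes over all of $\mathcal K$. The function $\gamma$ vanishes near $0$, and*

$$\Gamma=0,\qquad\alpha\,\mathbb Eu^2\le1\qquad\text{at support points.}\tag{4.2}$$

*Moreover, with $\lambda=\alpha\kappa F_0-\eta\Gamma(1)$, for every $q<1$,*

$$\alpha\,\mathbb Eu=1-\lambda\chi+\gamma\chi\Gamma,\tag{4.3}$$

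$$\alpha p+\chi\Gamma=\alpha\,\mathbb E[FZ^+]+\alpha\kappa F_0\,s+q\,\eta\,\Gamma(1).\tag{4.4}$$

Equation (4.4) is the force balance.

*Proof.* Move $\chi$ to $\chi+\theta(\tilde\chi-\chi)$. The difference $h=f^\theta-f$ solves

$$h_q+\tfrac12h_{yy}+\tfrac12\gamma(F+F^\theta)h_y=\tfrac12\theta(\tilde\gamma-\gamma)(F^\theta)^2.$$

As $\theta\downarrow0$, $h(1,y)/\theta\to-\frac12(\tilde\eta-\eta)F(1,y)^2$ boundedly, and locally uniformly off $y=-g$. Since $Y_1$ has no atoms, the Feynman–Kac formula gives

$$\partial_\theta\mathcal P\big|_{0+}=-\tfrac12\Big[(\tilde\eta-\eta)\Gamma(1)+\int_0^1(\tilde\gamma-\gamma)\Gamma\Big].$$

Varying $\eta$ gives the claims on $\Gamma(1)$. The choice $\tilde\gamma=\gamma+1_{[q,1)}$ gives $U(q)\ge0$. The choice $\tilde\gamma=0$ gives $\int U\,d\gamma\le0$, so $U$ vanishes at support points. As $U'(0)=-\alpha F_0^2<0$, the origin is not one of them. They are thus interior minima of $U$, which is (4.2).

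Differentiating (3.1) twice gives $(\mathbb Ef_{yy})'=\gamma\mathbb Ef_{yy}^2$. Hence

$$d\big(1/\chi-\alpha\mathbb Ef_{yy}+\gamma\Gamma\big)=\Gamma\,d\gamma=0,$$

which is (4.3) for some constant $\lambda$.

Next, $(\mathbb E[FZ])'=\mathbb E(u^2-u)/\chi$. By (4.3), the function $\chi\Gamma-\alpha\mathbb E[FZ]$ therefore has constant slope $-\lambda$. At $q=0$ it equals $\alpha\kappa F_0$, because $Z=-\kappa+\chi(0)F_0$ there. At $q=1$ it equals $\eta\Gamma(1)$, by (3.11). This identifies $\lambda$ and proves (4.4). ∎

**Lemma 4.** *Every optimal $\chi$ satisfies*

$$\int_0^1\chi^{-2}\le C,\qquad c\le\chi(0)\le C,\qquad c\le F_0\le C,\tag{4.5}$$

*and consequently*

$$1/\chi\le C(1+\gamma),\qquad\gamma s\le C,\qquad\delta\le C\sqrt s.\tag{4.6}$$

*Proof.* Since $\mathcal P>0$, we have $1/\chi(0)\le\int1/\chi\le2\alpha$. So $F_0\le C$.

The function $\gamma/\chi$ is nondecreasing, so $\int\gamma\Gamma/\chi=\int U\,d(\gamma/\chi)\ge0$. Dividing (4.3) by $\chi^2$ and integrating,

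$$\int\chi^{-2}\le2\alpha^2\kappa_+F_0+\alpha\int\chi^{-2}\,\mathbb Eu.$$

Let $K=4\alpha F_0$. Since $u\le1$,

$$u\le1_{\{F>K\}}+\frac1{4\alpha}+\alpha u^21_{\{F\le K\}}.$$

By Markov's inequality, $\alpha\mathbb Eu\le\frac12+\alpha^2\mathbb E[u^2;F\le K]$.

The force is a nonnegative martingale with $d\langle F\rangle=u^2\chi^{-2}dq$. Itô's formula for $K^2-(K-F)_+^2$ gives $\int\chi^{-2}\mathbb E[u^2;F\le K]\le2KF_0$. Altogether,

$$\tfrac12\int\chi^{-2}\le2\alpha^2\kappa_+F_0+8\alpha^3F_0^2\le C.\tag{4.7}$$

It follows that $\int1/\chi\le1/(\chi(0)r)+C\sqrt r$ for every $r\in(0,1)$. So (4.1) and $\mathcal P\ge e/2$ bound $\chi(0)$, and then (4.7) gives $F_0\ge c$.

For (4.6) use $1/\chi(q)-1/\chi(0)=\int_0^q\gamma\chi^{-2}$, the bound $\gamma s\le\chi$, and the Cauchy–Schwarz inequality. ∎

The next statement links the diffusion to the actual neuron.

**Proposition 2.** *Let $\chi_n$ be optimal, with $\mathcal P(\chi_n)\to e$. Assume either that $\chi_n$ does not depend on $n$, or that $\lim_{q\to1}\limsup_n\chi_n(q)=0$. Then the laws of $\kappa+Z_1$ converge to a measure $\rho$, and $\rho_{\mathbf J}\to\rho$ as in Theorem 1.*

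*Proof.* The laws are tight, since $|Z_1+\kappa-B_1|\le2\ell(0)$. Let $\rho$ be a subsequential limit.

Take $A$ bounded and Lipschitz, and consider the potential $V+\varepsilon A$. Let $Y^\varepsilon$ be its optimal process, and let $Z_1^\varepsilon$ attain the infimum defining $(V+\varepsilon A)_\eta(Y_1^\varepsilon)$. Using these as competitors for $V$ in (3.3),

$$\mathcal P_{V+\varepsilon A}(\chi_n)\ge\mathcal P(\chi_n)+\alpha\varepsilon\,\mathbb EA(Z_1^\varepsilon).$$

We claim that $\limsup_n|\mathbb EA(Z_1^\varepsilon)-\mathbb EA(Z_1)|\to0$ as $\varepsilon\to0$. By (3.6), the densities of $Y_q^\varepsilon$ and $Y_q$ agree within a factor $\exp(C|\varepsilon|\|A\|_\infty/s)$. By (3.4), after time $q$ either process moves by at most

$$|B_1-B_q|+C\big(\sqrt{\chi_n(q)}-\sqrt{\eta_n}\big).$$

Letting $n\to\infty$, $\varepsilon\to0$ and $q\to1$ in this order, the bounded Lipschitz distance between the laws of $Y_1^\varepsilon$ and $Y_1$ tends to zero. In the first case, the claim follows because the minimizer defining $V_\eta(y)$ is unique for $y\ne-g$, and $Y_1$ has no atoms. In the second, it follows because $Z_1-Y_1$ and $Z_1^\varepsilon-Y_1^\varepsilon$ are $O(\sqrt{\eta_n})$.

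Consequently $e(V+\varepsilon A)\ge e+\alpha\varepsilon\int A(\Delta-\kappa)\,d\rho-o(\varepsilon)$. On the other hand, by Proposition 1 every $\mathbf J$ satisfies

$$\mathcal H(\mathbf J)/N+\alpha\varepsilon\int A(\Delta-\kappa)\,d\rho_{\mathbf J}\ge e(V+\varepsilon A)-o_{\mathbb P}(1).$$

Apply this to a near-minimizer with both signs of $\varepsilon$. We obtain $\rho_{\mathbf J}\to\rho$, which also shows that the subsequential limit is unique. ∎

## V. THE OPENING OF THE GAP

We first bound the right side of the force balance from below.

**Lemma 5.** *For optimal $\chi$ and $s\le c$, we have $\mathbb E[FZ^+]\ge c\,s^{3/2}/\chi$.*

*Proof.* Let $-2\sqrt s\le y\le-\sqrt s$. By (3.6) and (3.8), $P(q,y)\ge c$. Since $Z_1\ge y+B_1-B_q$, we have $Z^+\ge c\sqrt s$.

By (3.3) and (3.12), $\mathbb P(Z_1<0\mid Y_q=y)\le f\le5\delta$. The Cauchy–Schwarz inequality then gives $Z^-\le5\sqrt{\delta s}\le\sqrt s/2$. Therefore $\chi F=Z^+-Z^--y\ge\sqrt s/2$. Integrate over $y$. ∎

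The central estimate says that a given $p$ forces a contribution of order $\gamma^2p$ to $\mathbb Eu^2$, which stability limits through (4.2). Put $\Lambda=\gamma\chi$, and call $\tau<1$ a *record* if $\Lambda(\tau)=\max_{q\le\tau}\Lambda(q)$.

**Lemma 6.** *There is a constant $\Lambda_0$ such that, for optimal $\chi$, at every record $\tau$ with $\Lambda(\tau)\ge\Lambda_0$,*

$$\mathbb Eu^2\ge c\gamma^2p,\tag{5.1}$$

$$\mathbb E(u^2-u)\ge c\gamma^2p-C\|P\|_\infty\sigma,\tag{5.2}$$

$$|\mathbb Eu-\mathbb P(k_+<Y_\tau<0)|\le C\gamma^{-1}\mathbb Eu^2+C\|P\|_\infty\sigma,\tag{5.3}$$

*where $k_+$ is a point with $|k_++\ell|\le C\gamma^{-1/2}$.*

*Proof. Step 1: the threshold between kept and lost patterns.* Put $v=\gamma/\ell=-\ell'$. Consider times at which $\gamma\ge\gamma_0$, a large constant. By Lemma 4, $q\ge\frac12$, $\delta\le C\gamma^{-1/2}$ and $c\gamma\le v\le C\gamma^{3/2}$.

Define $k(q)$ by $f^c(q,k)=1$, and put $k_\pm=k\pm10/v$. Equation (3.1) gives

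$$k'=\tfrac12\gamma F^c-\frac{f^c_{yy}}{2F^c}.$$

By (3.12),

$$-\ell\le k\le-(1-\delta)\ell,\qquad1.9\le\ell F^c(k)\le2.1,\qquad0.9v\le k'\le1.1v.$$

Let $h=10/v$. For $y\le k_-$, the bound $f_{yy}\le1/\chi$ gives $Fh\le1-f(y+h)+h^2/\ell^2$. For $y\ge k_+$, the bound $(f^c-f)_{yy}\ge-1/\chi$ gives $Dh\le(f^c-f)(y-h)+h^2/\ell^2$. By (3.13), both right sides are at most $\gamma^{-1}\log2+100\gamma^{-2}\le1/\gamma$. With (3.14),

$$\ell F\le0.1\quad(y\le k_-);\qquad\ell D\le0.1,\quad Z\ge-\ell/20\quad(y\ge k_+).\tag{5.4}$$

*Step 2: the density near the threshold.* We show that at time $\tau$

$$z\le1.5v+C+\frac{20}{k-y}\quad(y<k),\qquad z\ge0.2v-\frac{20}{y-k}\quad(k<y\le-0.8\ell).\tag{5.5}$$

Only the bounds of Lemma 4 and the record property are used, so we may take $\gamma$ smooth on $[0,\tau]$. Indeed, approximate it almost everywhere by smooth nondecreasing functions that equal $\gamma(\tau)$ at $\tau$ and lie below $\gamma$ outside $[\tau-1/j,\tau]$. Leave it unchanged after $\tau$. The record property persists up to a factor $1+o(1)$, which the strict inequalities below absorb, and $z(\tau,\cdot)$ converges by (3.6).

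By (3.6), $R_q=\frac12R_{yy}+\gamma'fR$. Hence $z$ solves the forced Burgers equation

$$\mathcal Lz:=z_q+zz_y-\tfrac12z_{yy}=\gamma'F.$$

We compare $z$ with two barriers on $[q_0,\tau]$, where $\gamma(q_0)=\gamma_0$. Write $d=|y-k|$.

On $y<k$ take $\bar z=1.5v+C_1+20/d$. For a large constant $C_1$, (3.7) gives $z<\bar z$ at time $q_0$, on the strip $k_-\le y<k$, and for very negative $y$. On $y<k_-$, by (5.4) and $v'\ge\gamma'/\ell$,

$$\mathcal L\bar z=1.5v'+\frac{20(1.5v+C_1-k')}{d^2}+\frac{380}{d^3}>\gamma'F.$$

At a first point of contact we would have $\mathcal Lz\ge\mathcal L\bar z$. So there is none, and the first part of (5.5) holds.

On $y>k$ take

$$\underline z=-\frac{\gamma y+b}\chi-\frac{20}d,\qquad b(q)=0.6\,\gamma(\tau)\ell(\tau)+\frac1{20}\int_0^q\ell\,d\gamma.$$

The record property reads $\gamma\ell^2\le\gamma(\tau)\ell(\tau)^2$. It implies

$$\gamma\ell\le\gamma(\tau)\ell(\tau),\qquad\int_0^\tau\ell\,d\gamma=\gamma(\tau)\ell(\tau)+\int_0^\tau\gamma\,|d\ell|\le2\gamma(\tau)\ell(\tau).$$

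Thus $0.6\gamma\ell\le b\le0.7\gamma(\tau)\ell(\tau)$, and $(\gamma|k|-b)/\chi\le0.8v<k'$.

By (3.7), $z\ge-C$ for $y\ge k$. Hence $z>\underline z$ on the strip $k<y\le k_+$, where $\underline z\le-1.2v$, and for large $y$. The same holds at time $q_0$ if $\Lambda_0$ is large, because $b\ge c\Lambda_0$. On $y>k_+$,

$$\mathcal L\underline z=-\gamma'\,\frac{y+\ell/20}\chi+\frac{20}{d^2}\Big(\frac{\gamma|k|-b}\chi-k'\Big)-\frac{380}{d^3}<\gamma'F,$$

since $y+\chi F\ge-\ell/20$ by (5.4). Again there is no first contact. At time $\tau$ this gives the second part of (5.5).

*Step 3: two integrals.* We now work at time $\tau$, with $\Lambda_0$ large, and write $P_k=P(\tau,k)$. By (3.6) and (3.7),

$$|P_y|\le C(v+|y|)P.\tag{5.6}$$

In particular $P\asymp P_k$ on $[k_-,k_+]$. Integrate (5.5), using (3.7) within distance $O(1/v)$ of $k$ and for $y>-0.8\ell$. We get

$$\frac{R(y)}{R(k)}\le\begin{cases}Ce^{1.6vd},&y<k,\\ Ce^{-0.1vd},&k\le y\le-0.8\ell,\\ Ce^{-c\gamma}\varphi_\tau(y),&y>-0.8\ell.\end{cases}\tag{5.7}$$

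We claim that

$$\int_{-\infty}^{k_+}\Big(1+\frac{|y|}\ell\Big)PF\,dy+\int_k^\infty(1+|y|)PD\,dy\le\frac{CP_k}\gamma.\tag{5.8}$$

Divide the line into intervals of length $1/v$ starting from $k$. For $y<k$ we have $P(y)\le P_kR(y)/R(k)$, since $f$ is nonincreasing. By (3.13) and convexity of $f^c$,

$$\int_{-\infty}^yF\le1-f(y)\le\gamma^{-1}e^{-1.9vd}.$$

The resulting series converges, since $1.6<1.9$ and $|y|/\ell\le1+vd/\gamma$. On $[k,k_+]$ use $F\le2/\ell$.

On an interval $I=[y_j,y_j+1/v]$ to the right of $k$, (3.13) gives

$$P\le2Re^{-\gamma f^c},\qquad\int_ID\le\gamma^{-1}e^{-\gamma(1-f^c(y_j))}.$$

Moreover $\gamma f^c$ varies by at most $3$ on $I$, and $P_k\ge R(k)e^{-\gamma}$. So $\int_IPD\le C\gamma^{-1}P_k\sup_IR/R(k)$. Summing with (5.7), and using $ve^{-c\gamma}\le C$, proves (5.8).

*Step 4: conclusion.* We have $FZ^-\le\chi FD$, with $\chi F\le\ell$ and $\chi D\le|y|+\ell$. So (5.8) gives

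$$p\le C\ell P_k/\gamma.$$

By (5.4) and (3.12), $F(k_+)-F(k_-)\ge1/\ell$. Since $u=-\chi F_y$, the Cauchy–Schwarz inequality gives

$$Q:=\mathbb E[u^2;\,k_-\le Y\le k_+]\ge cP_k\chi^2v/\ell^2\ge c\gamma\ell P_k.$$

These two bounds prove (5.1).

Now put

$$E_1=\mathbb E[u;Y<k_+],\qquad E_2=\mathbb E[1-u;k_+<Y<0],\qquad E_3=\mathbb E[u;Y>0].$$

In these three terms substitute, respectively,

$$u=-\chi F_y,\qquad1-u=Z^c_y-\chi D_y,\qquad u=-\chi F^c_y+\chi D_y.$$

The functions $Z_y^c$ and $-\chi F^c_y$ are nonnegative, and each contributes at most $\|P\|_\infty Z^c(0)$. Integrate the terms with $F_y$ and $D_y$ by parts. The boundary terms at $0$ are at most $\|P\|_\infty Z^c(0)$, and those at $k_+$ are $O(\ell P_k)$. By (5.6) and (5.8), the remaining integrals are $O(\chi vP_k/\gamma)=O(\ell P_k)$. With (3.15),

$$|E_1|+|E_2|+|E_3|\le CQ/\gamma+C\|P\|_\infty\sigma.$$

This proves (5.3), whose left side is $|E_1-E_2+E_3|$. Finally, $u^2-u\ge-u$ and $u^2-u\ge-(1-u)$. Therefore $\mathbb E(u^2-u)\ge Q-E_1-E_2-E_3$, which gives (5.2). ∎

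**Proposition 3.** *Let $\kappa\ge0$. Every optimal $\chi$ has $\eta\ge c$. The supremum of $\mathcal P$ over $\mathcal K$ is attained, and every maximizer satisfies $\gamma\le C_2/\sqrt s$ for a constant $C_2$.*

*Proof.* Fix $q<1$, and let $\tau$ be the first point where the upper semicontinuous function $\Lambda$ attains its maximum on $[0,q]$. Suppose $\Lambda(\tau)\ge\Lambda_0$. Then $\tau$ is a support point, because $\Lambda$ is nonincreasing wherever $\gamma$ is constant. Also $1-\tau$ is small, by (4.6). So (4.2), (4.4) and Lemma 5 give, at $\tau$,

$$p\ge c\,s^{3/2}/\chi+c\kappa s.\tag{5.9}$$

Insert this in (5.1) and use $\alpha\mathbb Eu^2\le1$. We find $\Lambda\le C(\chi/\sqrt s)^{3/2}$ at $\tau$. Hence, for every $q$,

$$\Lambda(q)\le\Lambda_0+C\max_{r\le q}\Big(\frac{\chi(r)}{\sqrt{1-r}}\Big)^{3/2}.\tag{5.10}$$

Let $L$ be a large constant, and let $q_1=1-s_1$ be the first time at which $\chi=L\sqrt s$. Then

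$$L^{-2}\log(1/s_1)\le\int\chi^{-2}\le C,$$

so $s_1\ge e^{-CL^2}$. Write $\chi_1=\chi(q_1)$. For $q\ge q_1$, (5.10) gives $\Lambda\le C\chi_1^{3/2}s^{-3/4}$, with $C$ independent of $L$. Since $\Lambda=-\frac12(\chi^2)'$,

$$\chi_1^2-\eta^2\le C\chi_1^{3/2}s_1^{1/4}=C\chi_1^2/\sqrt L.$$

For $L$ large this yields $\eta\ge\chi_1/2\ge c$. The maximum over $\mathcal K_n$ is therefore independent of $n$ for large $n$, and is the maximum over $\mathcal K$.

For a maximizer we now have $\chi\asymp1$ and $\Gamma(1)=0$. Also $\sigma\le C\sqrt s$, and $\|P\|_\infty\le C$ for $q\ge\frac12$. At $\tau$, (4.2) and (4.3) give $\mathbb E(u^2-u)\le\kappa F_0\chi$. So (5.2) and (5.9) imply

$$c\gamma^2s\,(\kappa+\sqrt s)\le C(\kappa+\sqrt s).$$

Thus $\Lambda(q)\le\Lambda(\tau)\le\Lambda_0+C(1-\tau)^{-1/2}\le C(1-q)^{-1/2}$. ∎

## VI. THE EDGE OF THE GAP

Let $\kappa\ge0$ and let $\chi$ be a maximizer. By Proposition 2, $\rho$ is the law of $\kappa+Z_1$. The drift of $Y$ is at most $C/\sqrt s$, so

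$$|Y_1-Y_q-(B_1-B_q)|\le C\sqrt s.\tag{6.1}$$

Since $P(q,\cdot)>0$ for $0<q<1$, it follows that $Y_1$ has full support. Its density is bounded by (3.10). With (3.11), this proves Theorem 1(a) except for (2.2), and shows that $w>0$.

*Mass near the edge.* Put

$$\omega(x)=\kappa x^2+x^3,\qquad n(q,x)=\mathbb P(|Y_q+g|\le x).$$

Note that $t^2\omega(x)\le\omega(tx)\le t^3\omega(x)$ for $t\ge1$. For small $s$, the force balance gives

$$\int_q^1p\le Cs\,\omega(\sqrt s),\qquad\text{and}\qquad p(q)\ge c\,\omega(\sqrt s)\ \text{ at support points.}\tag{6.2}$$

The first bound follows on dividing (4.4) by $\chi$, integrating, and using $U\ge0$ and (3.15). The second follows from (4.2) and Lemma 5.

Now $F_1$ vanishes for $Y_1<-g$, while $(Z_1)_-$ vanishes for $Y_1>-g$. Each is of order one just on the other side of $-g$. By (6.1), for each fixed $L$ and all $s$ small depending on $L$,

$$c_L1_{\{|y+g|\le L\sqrt s\}}\le FZ^-\le Ce^{-c(y+g)^2/s}.\tag{6.3}$$

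For $y<-g$ the upper bound holds for $F$ alone as well.

We claim that

$$n(q,x)\le C\omega(x)\qquad\text{whenever }x\ge\sqrt s.\tag{6.4}$$

By (6.1), $n(q,x)\le2n(1,Cx)$ in this range. So it suffices to bound the finite quantity $K(x)=\sup_{x'\ge x}n(1,x')/\omega(x')$.

For small $x$, (6.2) provides $q$ with $x^2/2\le s\le x^2$ and $p(q)\le C\omega(x)$. Decompose according to $|Y_q+g|$, and use (6.1) and (6.3):

$$\begin{aligned}n(1,x)&\le n(q,Lx)+C\sum_{j\ge0}e^{-c4^jL^2}n(q,2^{j+1}Lx)\\&\le\omega(x)\Big[C_L+CK(x)\sum_{j\ge0}(2^jL)^3e^{-c4^jL^2}\Big].\end{aligned}$$

Fix $L$ so large that the coefficient of $K(x)$ is at most $\frac12$. For $x$ bounded away from zero the ratio $n/\omega$ is trivially bounded. Hence $K\le C+K/2$, which proves (6.4).

Let $a=1-s_a$ be a support point with $s_a\le s_0$, a small constant. By (6.3) and (6.4), the region $|y+g|>L\sqrt{s_a}$ contributes less than half of the lower bound in (6.2), if $L$ is a large constant. Therefore

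$$n(a,L\sqrt{s_a})\ge c\,\omega(\sqrt{s_a}).\tag{6.5}$$

*The order parameter.* We use Aronson's estimates [20]. Over times of order one, a unit diffusion with bounded drift has transition density between two Gaussians. If it is killed on leaving an interval, its transition density is bounded below on compact subsets of that interval.

Suppose $q\ge(1+a)/2$ and $\gamma(q)\le2C_2/\sqrt{s_a}$. After diffusive rescaling the drift on $[a,q]$ is bounded. So (6.5) gives, for each fixed $L'$,

$$P(q,y)\ge c_{L'}\,\omega(\sqrt{s_a})/\sqrt{s_a}\qquad\text{for }|y+g|\le L'\sqrt{s_a}.\tag{6.6}$$

Comparison with (6.4) at $x=\sqrt s$ yields $c\sqrt{s/s_a}\le Cs/s_a$. Thus $s\ge\theta s_a$ for a constant $\theta>0$.

It follows that there is a first point $a'$ at which $\gamma\ge2C_2/\sqrt{s_a}$. It is a support point, and $\theta s_a\le s_{a'}\le s_a/4$, the upper bound coming from Proposition 3.

To start the iteration, let $a_1$ be the first point at which $\gamma\ge C_2/\sqrt{s_0}$. For $\frac12\le q<a_1$, (3.6) gives $P\ge c$ near $-g$. Then (6.4) gives $c\sqrt s\le Cs$. So $a_1$ exists, and $c\le1-a_1\le s_0$.

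We obtain support points $a_j\to1$ with

$$\theta\le\frac{1-a_{j+1}}{1-a_j}\le\frac14,\qquad\gamma(a_{j+1})\ge\frac{2C_2}{\sqrt{1-a_j}}.$$

Hence $\gamma\ge c/\sqrt s$ near $1$. This proves Theorem 3 for $\kappa\ge0$.

*The density.* Given small $x$, choose $j$ with $\theta x^2\le1-a_j\le x^2$, and let $q=(1+a_j)/2$. By (6.6), $P(q,\cdot)\ge c\,\omega(x)/x$ on the interval $(-g-2x,-g-x/2)$. At all later times the drift in this interval is at most $Cs^{-1/2}e^{-cx^2/s}\le C/x$. The estimate for the killed diffusion gives $P(1,y)\ge c\,\omega(x)/x$ for $|y+g+x|\le x/10$.

For the upper bound take $q=1-x^2$. The Gaussian upper bound on $[1-2x^2,q]$, combined with (6.4), gives

$$P(q,y)\le C\omega(x+|y+g|)/x.$$

Condition on the noise after time $q$, and let $I\subset[-g-x,-g]$ be an interval. By (3.9) and (6.1), the points mapped into $I$ at time $1$ form an interval of length at most $C|I|$. It lies within distance $\Xi=|B_1-B_q|+Cx$ of $-g$. Therefore

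$$\mathbb P(Y_1\in I)\le C|I|\,\mathbb E\,\omega(\Xi)/x\le C|I|\,\omega(x)/x.$$

Since $\omega(x)/x=x(\kappa+x)$, Eq. (2.2) is proved.

*The delta peak.* As $\Lambda$ is unbounded, there are records $\tau\to1$ that are support points. Along them the right side of (5.3) tends to zero, and $k_+\to-g$. So $\mathbb Eu\to\mathbb P(-g<Y_1<0)=w$. By (4.3),

$$\alpha w=1-\alpha\kappa F_0\,\eta.\tag{6.7}$$

This proves Theorem 1(c) for $\kappa\ge0$.

*The cost of entering the gap.* Let

$$W(z)=V(z)-(1+z/g)^2\,1_{\{-g<z<0\}}.$$

This potential is bounded and Lipschitz. The function $z\mapsto W(z)+(y-z)^2/g^2$ is affine on $[-g,0]$, and $W=V$ at both endpoints. Hence $W_\eta=V_\eta$, and $e(W)\ge\mathcal P_W(\chi)=e$. Proposition 1 now gives (2.3). A ramp with $r\le g/2$ lies between $W$ and $V$. This proves Theorem 2 for $\kappa\ge0$.

## VII. NEGATIVE MARGIN

Let $\kappa<0$, and suppose that $\chi$ maximizes $\mathcal P$ over $\mathcal K$. Then $\Gamma(1)=0$, and (4.4), (3.10) and (3.15) give

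$$\chi\Gamma\le C_\eta\,s^{3/2}-\alpha|\kappa|F_0\,s.$$

So $\Gamma<0$ near $1$, contradicting $U\ge0$. This completes the proof of Theorem 3.

Take maximizers $\chi_n$ over $\mathcal K_n$, and pass to a subsequence converging on $[0,1)$. By Lemmas 2 and 4 the limit vanishes at $1-$, for otherwise it would be a maximizer over $\mathcal K$. So the second case of Proposition 2 applies and defines $\rho$. Below, all quantities refer to $\chi_n$. We have

$$|Z_1-Y_q|\le|B_1-B_q|+2\ell(q).\tag{7.1}$$

*Full support.* Given an interval, choose $q$ so close to $1$ that, for large $n$, the right side of (7.1) is less than a quarter of its length with probability at least $\frac12$. By (3.6) and (4.6), $P(q,\cdot)\ge e^{-C/s}\varphi_q$ uniformly in $n$. So $\rho$ charges every interval.

In particular it charges $(\kappa-r,\kappa)$. Evaluating the ramp cost at a minimizer of $\mathcal H$ then proves the last assertion of Theorem 2.

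*Depletion below the bound.* Given small $x$ and large $n$, choose $q$ with $\ell(q)=4x$. By (4.6), $\gamma(q)\ge c/x^2$ and $\delta\le\frac14$.

Let $f^*$ belong to the potential $V-\frac1{32}1_{[-x,0)}$. Its terminal datum is the minimum of $V_\eta(y)$ and $\frac{31}{32}+f^c(1,y+x)$. Use the optimal control for $V$ as a competitor for $f^*$, and then apply (3.16):

$$\tfrac1{32}\,\mathbb P(-x\le Z_1<0\mid Y_q=y)\le f-f^*\le\gamma^{-1}\exp\Big(-\gamma\Big[\tfrac{31}{32}+f^c(q,y+x)-f(q,y)\Big]\Big).$$

If $y\le-\ell/2$, then $f^c(q,y+x)\ge\frac1{16}$. Otherwise $f(q,y)\le\frac12$. In both cases the bracket is at least $\frac1{32}$. Letting $n\to\infty$ completes the proof of Theorem 1(b).

*The delta peak.* Fix $r>0$. Let $0\le\zeta\le1$ be a Lipschitz function equal to $0$ on $[-r,r]$ and to $1$ outside $[-2r,2r]$.

Given $q_0<1$, the inequality $U(q_0)\ge0$ provides $q\in[q_0,1)$ with $\Gamma(q)\ge0$. Since $\lambda\le0$, (4.3) and $u\le1$ give

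$$1/\alpha\le\mathbb Eu\le\mathbb P(|Y_q|\le2r)+\mathbb E[\zeta u].$$

By (3.7), $P_y/P\le\gamma F-(y+\kappa)/q$. Integration by parts, with $\chi F\le\ell$, therefore yields

$$\mathbb E[\zeta u]\le C_r\,\ell+\sup_{|y|\ge r}\gamma\chi F^2.$$

For $y\ge r$, (3.4) and (3.8) give $\gamma\chi F^2\le-2\log\Phi(r/\sqrt s)$. For $y\le-r$ and $\ell\le r/3$, we have $f^c(y+\chi F)\ge4$, so (3.4) and (3.13) give $\gamma\chi F^2\le2e^{-3\gamma}$.

Let $n\to\infty$ and then $q_0\to1$. Then $\ell\to0$ and, by (4.6), $\gamma\to\infty$. With (7.1) we obtain $\rho([\kappa-3r,\kappa+3r])\ge1/\alpha$. Hence $\alpha w\ge1$.

For the converse, fix $\varepsilon>0$. Suppose some $\mathbf J$ has $(1+\varepsilon)N$ stabilities within $x$ of $\kappa$. Replace $\mathbf J/\sqrt N$ by the nearest point of an $x$-net of the unit sphere, of size at most $(3/x)^N$. When the pattern matrix has norm $O(\sqrt N)$, the vector of these stabilities stays within Euclidean distance $Cx\sqrt N$ of $(\kappa,\dots,\kappa)$. A union bound over subsets and net points bounds the probability of this by

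$$2^M(3/x)^N(Cx)^{(1+\varepsilon)N},$$

which tends to zero for small $x$. So $\alpha w\le1$, and Theorem 1 is proved. ∎

We finally return to the two cases computed in Ref. [9]. At $\alpha=\kappa=1$ the gap and the linear edge reported there are confirmed. At $\alpha=3$, $\kappa=0$ the gap is confirmed, the delta peak has weight exactly $1/3$, and the edge is quadratic. Theorem 3 shows that in both cases $\gamma$ is unbounded and grows as $(1-q)^{-1/2}$. We have not shown that $\gamma$ is continuous, nor that the ratio $\rho(\kappa-g-x)/[x(\kappa+x)]$ has a limit as $x\to0$.
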